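# Polynomial-Time Nonlinear Assimilation via Windowed Langevin Sampling: Noisy Bi-Lipschitz Dynamics with Well-Conditioned Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of score-based sequential Langevin sampling assumes that the posteriors satisfy a log-Sobolev inequality, that their scores are Lipschitz, and that an accurate prediction score has been learned. We remove the last assumption for dynamics $X_{k+1}=f_k(X_k+\sigma V_k)$ on $\mathbb R^d$ with Gaussian noise, smooth bi-Lipschitz maps, smooth likelihoods and bounded second moments. Suppose that the posteriors restarted from a Gaussian prior satisfy a log-Sobolev inequality and have $\lambda$-Lipschitz scores, with $\lambda\sigma^2<1$. Then Langevin Monte Carlo on a window of $O(\log(d/\varepsilon))$ steps samples the exact filter to expected total variation error $\varepsilon$, uniformly in time. The cost is polynomial in $d/\varepsilon$, with a degree set by a condition number. Two lower bounds complement this result. First, for time-dependent models, a filter that can rerun only the last $w\le c\log d$ model steps needs $d^{\Omega((\log d)/w)}$ model evaluations, even when all posteriors are strongly log-concave. Second, no filter has cost polynomial in the dimension, the inverse accuracy and the regularity constants jointly.

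## 1. Introduction

In data assimilation one seeks the conditional law of the current state of a dynamical system given noisy observations. For applications, the decisive question is how the cost of sampling this law grows with the dimension $d$.

The classical methods leave this question open. Ensemble Kalman filters are cheap, but in general they do not converge to the posterior of a nonlinear model. Particle filters converge, but they can require exponentially many particles [3]. Rigorous ways around this obstacle have relied on independent coordinates [4] or on weak local interactions [19].

Ding et al. [11] proposed a different route, score-based sequential Langevin sampling (SSLS). A static distribution with a Lipschitz score and a log-Sobolev inequality (LSI) can be sampled in polynomial time [23], and they impose these two conditions on the posteriors. In filtering, however, the score is unknown, because it involves an integral over the whole past. SSLS learns it from an ensemble, and the analysis assumes that this learning succeeds. The resulting constants are exponential in $d$, and the long-time bound does not tend to zero with the step size and the score error. It therefore remained unclear whether the two geometric conditions make filtering tractable.

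We show that they do, for invertible dynamics with Gaussian noise, and that the algorithm has to revisit the past. The contributions are the following.

(i) **Polynomial cost, uniformly in time.** Suppose that the posteriors restarted from a Gaussian prior satisfy an LSI and have $\lambda$-Lipschitz scores with $\lambda\sigma^2<1$. Under smoothness and moment bounds, we sample the exact filter to expected total variation error $\varepsilon$ at cost $(d/\varepsilon)^{O(1+\kappa)}$ per cycle (Theorem 3.5). Here $\kappa$ is an explicit condition number. The algorithm evaluates the model, its adjoint and the gradient of the log-likelihood. It needs no learned score, and we assume neither locality nor log-concavity nor filter stability.

(ii) **A logarithmic window is necessary.** For time-dependent models satisfying the same conditions, a filter that can rerun only the last $w\le c\log d$ steps needs $d^{c(\log d)/w}$ model evaluations (Theorem 4.1). SSLS has $w=1$, so it needs a super-polynomial ensemble whatever network is used.

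(iii) **The degree cannot be an absolute constant.** If the regularity constants and $1/\varepsilon$ may be polynomial in $d$, every filter needs exponentially many model evaluations (Theorem 4.2).

The proof of (i) balances two exponentials. The posterior of a window of the trajectory has an explicit density, and the assumptions on single times give it an LSI whose constant grows at most exponentially with the window length. The same assumptions force the filter to forget its initial law exponentially fast. At logarithmic length, the first exponential is polynomially large and the second is polynomially small.

### 1.1. Notations

We write $\gamma$ for the standard Gaussian law and $\gamma_\sigma$ for $\mathcal N(0,\sigma^2I)$. Vectors carry the Euclidean norm $|\cdot|$, and linear and multilinear maps carry the operator norm. The symbols $\lesssim$, $c$, $c_0$, $c_1$ refer to absolute constants. A law $\mu$ satisfies $\mathrm{LSI}(C)$ if
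$$\operatorname{Ent}_\mu(H^2)\le 2C\,\mathbb E_\mu|\nabla H|^2$$
for all bounded Lipschitz $H$, where $\operatorname{Ent}_\mu(h)=\mathbb E_\mu[h\log h]-\mathbb E_\mu h\,\log\mathbb E_\mu h$.

### 1.2. Organization

Section 2 describes the algorithm, Section 3 states its guarantees, and Section 4 gives the lower bounds. Section 5 discusses earlier work and Section 6 concludes. The proofs are in the appendices.

## 2. Windowed Langevin Sampling

### 2.1. Problem formulation

The states $X_k\in\mathbb R^d$ and the observations $Y_k$ follow the hidden Markov model
$$X_{k+1}=f_k(X_k+\sigma V_k),\qquad Y_k\sim g_k(\cdot\,|X_k),\qquad k\ge1. \tag{2.1}$$
The $V_k\sim\gamma$ are independent, and the likelihoods $g_k$ are positive. Each step adds noise and then applies a deterministic model, as in a splitting scheme for a stochastic differential equation.

Let $q_k$ be the law of $X_k$ given $Y_{1:k-1}$, and let $\pi_k$ be its law given $Y_{1:k}$. Then
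$$\pi_k\propto g_k(Y_k|\cdot)\,q_k,\qquad q_{k+1}=(f_k)_\#(\pi_k*\gamma_\sigma). \tag{2.2}$$
A *filter* is a randomized algorithm that receives $Y_k$ at cycle $k$ and outputs a point $\widehat X_k$. Let $\widehat\pi_k$ be the law of $\widehat X_k$ given $Y_{1:k}$. The error of the filter is
$$\varepsilon_k:=\mathbb E\,\|\pi_k-\widehat\pi_k\|_{\rm TV}.$$
This distance is taken on the full state space. A *model evaluation* returns $f_i(x)$ and $Df_i(x)$ at a chosen point $x$.

### 2.2. Restarted posteriors

Fix $j\le k$ and put $n=k-j$. For $i\ge j$, the *restarted posterior* $\pi_{j,i}$ is obtained by running (2.2) from time $j$ with $q_j$ replaced by $\gamma$. It depends on the data only through $y_{j:i}$.

For $\xi=(\xi_0,\dots,\xi_n)\in\mathbb R^{d(n+1)}$, define a trajectory by
$$x_j(\xi)=\xi_0,\qquad x_{i+1}(\xi)=f_i\big(x_i(\xi)+\sigma\xi_{i-j+1}\big).$$
With $\ell_i=-\log g_i(y_i|\cdot)$, set
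$$J(\xi)=\tfrac12|\xi|^2+\sum_{i=j}^k\ell_i(x_i(\xi)),\qquad \mu_{j,k}\propto e^{-J}. \tag{2.3}$$
By Bayes' rule, $x_k(\xi)\sim\pi_{j,k}$ when $\xi\sim\mu_{j,k}$. The function $J$ is the weak-constraint 4D-Var cost, and it is generally not convex. One forward pass and one adjoint pass give its gradient.

### 2.3. Summary of the procedure

**Algorithm 1** (cycle $k$, with window length $w$, step size $h$ and $K$ iterations).

1. Set $j=\max\{1,k-w\}$ and form $J$ from $y_{j:k}$.
2. Draw $\xi^0\sim\gamma$.
3. For $l=0,\dots,K-1$, set $\xi^{l+1}=\xi^l-h\nabla J(\xi^l)+\sqrt{2h}\,G^l$, with independent $G^l\sim\gamma$.
4. Return $\widehat X_k=x_k(\xi^K)$.

Independent runs produce an ensemble. Only the recent observations are carried from one cycle to the next.

## 3. Non-asymptotic Convergence Guarantees

### 3.1. Assumptions

The assumptions involve constants $L\ge1$, $C>0$, $\beta\ge1$ and a size parameter
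$$B\ge\max\{2,L,C,\beta,\sigma,\sigma^{-1}\}.$$
The degree of our polynomial bound does not depend on $B$, so $B$ may grow polynomially with $d$.

**Assumption 1 (Dynamics).** Each $f_k$ is a $C^1$ bijection, and $f_k$ and $f_k^{-1}$ are $L$-Lipschitz. Moreover, $Df_k$ is $B$-Lipschitz, $|f_k(0)|\le B$, and $\mathbb E|X_k|^2\le B^2$.

The other assumptions concern a data window $y_{j:k}$, and are required for every $i$ with $j\le i\le k$.

**Assumption 2 (Log-Sobolev inequality).** The law $\pi_{j,i}$ satisfies $\mathrm{LSI}(C)$.

**Assumption 3 (Regular score).** For every $u\in\mathbb R^d$, the law
$$\pi_{j,i}^u(\mathrm dz)\propto e^{-|z-u|^2/2\sigma^2}\,\pi_{j,i}(\mathrm dz)$$
satisfies $\mathrm{LSI}(\beta\sigma^2)$.

By the Bakry–Émery criterion, Assumption 3 holds with $\beta=(1-\lambda\sigma^2)^{-1}$ whenever
$$\nabla^2\log\pi_{j,i}\preceq\lambda I,\qquad 0\le\lambda\sigma^2<1. \tag{3.1}$$
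In particular, it holds if the score is $\lambda$-Lipschitz and $\lambda\sigma^2<1$.

**Assumption 4 (Likelihood).** The gradient $\nabla\ell_i$ is $B$-Lipschitz and $|\nabla\ell_i(0)|\le B$.

A window is *admissible* if Assumptions 2–4 hold for it. These conditions involve only one state at a time. Appendix E verifies the next two examples.

**Example 3.1 (Multi-modal posteriors).** Fix $p$ and $\sigma$, and put $a=(1+\sigma^2)^{-1/2}$. Let $\psi$ be any smooth diffeomorphism of $\mathbb R^p$ that equals the identity outside a ball. Take a likelihood on $\mathbb R^p$ whose logarithm is bounded together with its first two derivatives in $x$, uniformly in $y$. Consider $d/p$ independent copies of the model with map $\psi(a\,\cdot)$, started from $\gamma$ and written in arbitrary orthonormal coordinates. Then Assumption 1 holds and every window is admissible, with $L,C,\beta$ independent of $d$ and $B=O(\sqrt d)$. There is no smallness condition on $\psi$ or on the likelihood.

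**Example 3.2 (Dense interactions).** Let $f(x)=\sqrt d\,F(x/\sqrt d)$, where $F$ is a diffeomorphism of $\mathbb R^d$ with $F(0)=0$. Assume that the first three derivatives of $F$ and $F^{-1}$ are bounded by $L$, and that $F^{-1}$ is linear outside the ball of radius $L$. Let $Y_k=X_k+\tau W_k$ with $W_k\sim\gamma$. If $\tau\le\tau_0(L,R,\sigma)$, then Assumptions 2 and 3 hold with $C=2\tau^2$ and $\beta=1$ on every window with $\max_i|y_i|\le R\sqrt d$. The threshold $\tau_0$ does not depend on $d$.

### 3.2. Convergence analysis for window sampling

The first result passes from single times to the whole window.

**Theorem 3.3 (LSI for the window posterior).** *Suppose Assumption 1 holds and $y_{j:k}$ is admissible. Then, with $n=k-j$, the law $\mu_{j,k}$ satisfies an LSI with constant*
$$\Big(1+\frac{1+L}{\sigma}\Big)^2\max\{C,\beta\sigma^2\}\,(n+1)^2\,(L\beta)^{2n}.$$

Appendix B contains the proof. It reads the window backward in time. The forward transitions of the posterior depend on future data, and the assumptions do not control them. The backward transitions are exactly the laws $\pi^u_{j,i}$ of Assumption 3.

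### 3.3. Convergence analysis for assimilation

Define the memory time and the condition number by
$$T_*:=1+\beta\Big(1+\frac C{\sigma^2}\Big),\qquad \kappa:=T_*\log(L\beta). \tag{3.2}$$

**Theorem 3.4 (Forgetting).** *Suppose Assumption 1 holds. Let $2\le j\le k$, and let $\mathcal A_{j,k}$ be the event that $Y_{j:k}$ is admissible. Then*
$$\mathbb E\big[\mathbf 1_{\mathcal A_{j,k}}\mathrm{KL}(\pi_k\|\pi_{j,k})\big]\le 2dB^2\,e^{-(k-j)/T_*}.$$

Appendix C contains the proof. The rate is dimension-free, and no LSI is required of $\pi_k$ itself.

**Theorem 3.5 (Error and cost of assimilation).** *Suppose Assumption 1 holds, and let $\varepsilon\in(0,1)$. For a sufficiently large absolute constant $c_1$, set*
$$w=\Big\lceil T_*\log\frac{4dB^2}{\varepsilon^2}\Big\rceil,\qquad A=(w+1)B(L\beta)^w,\qquad \Gamma=\lceil c_1dA^7/\varepsilon\rceil .$$
*Run Algorithm 1 with $h=\Gamma^{-21}$ and $K=\Gamma^{23}$. Let $\delta_k$ be the probability that the window used at cycle $k$ is not admissible. Then*
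$$\varepsilon_k\le\varepsilon+\delta_k$$
*for all $k\ge w+2$, and for all $k\ge1$ if $X_1\sim\gamma$. Each cycle uses at most*
$$(dB/\varepsilon)^{c(1+\kappa)}$$
*model evaluations, likelihood gradients, Gaussian draws and arithmetic operations.*

Appendix D contains the proof. We have not optimized the numerical exponents.

In a time-homogeneous model started from $\gamma$, each restarted posterior is an ordinary posterior for a shifted data record. The result then follows from the two posterior conditions used in [11].

**Corollary 3.6.** *Let $f_k=f$, $g_k=g$ and $X_1\sim\gamma$, and suppose Assumption 1 holds. Suppose that, for every data record, Assumption 4 holds and every posterior $\pi_k$ satisfies $\mathrm{LSI}(C)$ and has a $\lambda$-Lipschitz score, where $\lambda\sigma^2\le1/2$. Then Algorithm 1 achieves $\sup_{k\ge1}\varepsilon_k\le\varepsilon$ at cost $(dB/\varepsilon)^{c(1+\kappa)}$ per cycle, with*
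$$\kappa\le\Big(3+\frac{2C}{\sigma^2}\Big)\big(\log L+2\lambda\sigma^2\big).$$

**Small time steps.** Let $f$ be the time-$\Delta$ flow of an $L_0$-Lipschitz vector field, and let $\sigma^2=\Delta\le1/(2\lambda)$. Then $\kappa\le(3\Delta+2C)(L_0+2\lambda)$. For fixed $C$ and $\lambda$, the degree stays bounded as $\Delta\to0$.

**Initial prior shift.** For $k\ge w+2$, Theorem 3.5 does not require the law of $X_1$ to be known. A wrong initial prior therefore costs only a logarithmic transient.

## 4. Lower Bounds

### 4.1. The length of the window

A filter has *lag $w$* if at cycle $k$ it evaluates $f_i$ only for $i\ge k-w$. Its memory and computation are unlimited. Algorithm 1 has lag $w$. SSLS, the ensemble Kalman filter and the bootstrap particle filter have lag one.

**Theorem 4.1 (Short windows are expensive).** *There is $c>0$ such that, for all large even $d$ and all integers $1\le w\le c\log d$, some family of time-dependent models (2.1) has the following properties.*

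*(a) $X_1\sim\gamma$, and Assumption 1 holds with $\sigma=1$, $L=2$, $B=d$. Assumption 4 fails with probability at most $e^{-d}$.*

*(b) For all data and all $j\le i$, we have $\frac12I\preceq-\nabla^2\log\pi_{j,i}\preceq3I$.*

*(c) Every filter of lag $w$ with $\varepsilon_{w+2}\le1/2$ on the whole family makes at least $d^{c(\log d)/w}$ model evaluations in the worst case.*

On these models Theorem 3.5 applies with $C=2$, $\beta=1$ and $\kappa=4\log2$. For the class of models satisfying (a) and (b), a lag of order $\log d$ is therefore necessary and sufficient for polynomial cost at error $1/2$.

### 4.2. The condition number

Given the score, Langevin sampling has cost polynomial in the Lipschitz and log-Sobolev constants. Without the score, this is impossible.

**Theorem 4.2 (No jointly polynomial bound).** *There is $c>0$ such that, for all large even $d$, some family of time-dependent models (2.1) and some time $k\le d^c$ have the following properties.*

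*(a) $X_1\sim\gamma$, and Assumption 1 holds with $B\le d^c$. Assumption 4 fails with probability at most $e^{-d}$.*

*(b) For all data, the restarted posteriors satisfy $\mathrm{LSI}(B)$, and they satisfy (3.1) with $\lambda\sigma^2=1/2$.*

*(c) Every filter, of any lag, with $\varepsilon_k\le d^{-c}$ on the whole family makes at least $2^{d/3}$ model evaluations in the worst case.*

Both theorems are proved in Appendix F.

## 5. Related Work

### 5.1. Filters in high dimension

**Particle and ensemble methods.** Time-uniform convergence of particle filters is known under mixing assumptions [10], and in time average under ergodicity and tightness [22]. These results do not give polynomial dependence on $d$. Block particle filters [19] control local marginals of weakly interacting lattice models. Tempered particle methods have polynomial cost for product targets [4]. The lagged particle filter [21] combines tempering with a finite window, and is the closest precedent in its aim. Recent bounds for transport ensemble filters [15] measure the distance to their mean-field limits.

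**Score-based methods.** Our posterior assumptions come from [11]. That paper prefers recursion to trajectory-based methods such as [20], because the dimension of a trajectory grows with time. Theorems 3.5 and 4.1 show that, on the class studied here, a trajectory of logarithmic length is super-polynomially cheaper than recursion in the worst case.

### 5.2. Sources of the techniques

**Windows and path sampling.** The algorithm is assembled from known parts. Langevin sampling of trajectories was developed for assimilation in [1]. Long windows were proposed in [12] as a way to make the background irrelevant in weak-constraint 4D-Var. Our contribution is the complexity theory. We know of no earlier polynomial bound that rests on functional inequalities for single-time posteriors.

**Functional inequalities.** The proof of Theorem 3.3 applies the entropy decomposition of [5, 13] to the backward chain. The use of a reversed flow to transfer functional inequalities goes back at least to [16]. Theorem 3.4 combines the averaged monotonicity of relative entropy under Bayes' rule [8] with contraction in a Gaussian channel, for which see [7]. Dimension-free forgetting for linear signals with log-concave likelihoods was proved in [25]. The discretization argument follows the Girsanov method of [9].

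**Complexity.** Balancing exponential cost against exponential decay at logarithmic depth is familiar from approximate counting [24]. The construction for Theorem 4.2 hides an inversion problem in a prior, as [14] does with one-way functions.

## 6. Conclusions

For smooth bi-Lipschitz dynamics with Gaussian noise, an LSI and a regular score for the restarted posteriors make filtering a polynomial-time problem at fixed condition number, uniformly in time. In time-dependent models, this cost cannot be attained without rerunning logarithmically many past steps.

The result has limits. The degree of the polynomial is large, so the theorem is a statement about complexity and does not prescribe practical parameters. The assumptions concern restarted posteriors, and we do not know whether it suffices to impose them along the realized filter alone. We also do not know whether the cost can be reduced to a function of $\kappa$ times a polynomial of fixed degree.

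## References

[1] A. Apte, M. Hairer, A. M. Stuart, J. Voss. Sampling the posterior: an approach to non-Gaussian data assimilation. *Physica D* 230, 2007.

[2] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] T. Bengtsson, P. Bickel, B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. *IMS Collections* 2, 2008.

[4] A. Beskos, D. Crisan, A. Jasra. On the stability of sequential Monte Carlo methods in high dimensions. *Ann. Appl. Probab.* 24, 2014.

[5] G. Blower, F. Bolley. Concentration of measure on product spaces with applications to Markov processes. *Studia Math.* 175, 2006.

[6] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1999.

[7] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

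[8] J. M. C. Clark, D. Ocone, C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems* 12, 1999.

[9] A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B* 79, 2017.

[10] P. Del Moral, A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 2001.

[11] Z. Ding, C. Duan, Y. Jiao, J. Z. Yang, C. Yuan, P. Zhang. Nonlinear assimilation via score-based sequential Langevin sampling. arXiv:2411.13443.

[12] M. Fisher, M. Leutbecher, G. Kelly. On the equivalence between Kalman smoothing and weak-constraint four-dimensional variational data assimilation. *Q. J. R. Meteorol. Soc.* 131, 2005.

[13] N. Grunewald, F. Otto, C. Villani, M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 2009.

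[14] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

[15] F. Jorgensen, R. Baptista, F. Hoffmann, Y. Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346.

[16] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.

[17] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[18] A. Saumard, J. Wellner. Log-concavity and strong log-concavity: a review. *Statistics Surveys* 8, 2014.

[19] P. Rebeschini, R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25, 2015.

[20] F. Rozet, G. Louppe. Score-based data assimilation. *NeurIPS*, 2023.

[21] H. Ruzayqat, A. Er-Raiy, A. Beskos, D. Crisan, A. Jasra, N. Kantas. A lagged particle filter for stable filtering of certain high-dimensional state-space models. *SIAM/ASA J. Uncertain. Quantif.* 10, 2022.

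[22] R. van Handel. Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.* 119, 2009.

[23] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

[24] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

[25] N. Whiteley. Dimension-free Wasserstein contraction of nonlinear filters. *Stochastic Process. Appl.* 135, 2021.

## Outline of Appendices

Appendix A records standard facts and one gradient estimate. Appendices B and C use this estimate to prove Theorems 3.3 and 3.4. Appendix D proves Theorem 3.5 and Corollary 3.6. Appendix E treats the examples, and Appendix F proves the lower bounds.

## Appendix A. Auxiliary Results

We use the following standard facts [2, 6, 17, 18].

- **(F1)** If $\nabla^2U\succeq\alpha I$ with $\alpha>0$, and $|\chi|\le M$, then the law proportional to $e^{-U+\chi}$ satisfies $\mathrm{LSI}(e^{2M}/\alpha)$.
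- **(F2)** $\mathrm{LSI}(C)$ is preserved by products. An $L$-Lipschitz image satisfies $\mathrm{LSI}(L^2C)$. The constants add under convolution.
- **(F3)** If $\mu$ satisfies $\mathrm{LSI}(C)$, then $W_1(\nu,\mu)^2\le2C\,\mathrm{KL}(\nu\|\mu)$.
- **(F4)** If $\mu$ satisfies $\mathrm{LSI}(C)$, then the laws $\nu_t$ of its Langevin diffusion satisfy $\mathrm{KL}(\nu_t\|\mu)\le e^{-2t/C}\mathrm{KL}(\nu_0\|\mu)$.
- **(F5)** If $\alpha_1I\preceq-\nabla^2\log\mu\preceq\alpha_2I$ with $\alpha_1\ge0$, then the same holds for $\mu*\gamma_\sigma$ with each $\alpha_i$ replaced by $\alpha_i/(1+\sigma^2\alpha_i)$.

Given a law $\pi$, define $\pi^u$ as in Assumption 3. It is the law of $X\sim\pi$ given $X+\sigma V=u$, where $V\sim\gamma$ is independent of $X$.

**Lemma A.1.** *Suppose every $\pi^u$ satisfies $\mathrm{LSI}(\beta\sigma^2)$. Let $r\ge0$ be bounded with $\mathbb E_\pi r>0$, and put $\bar r(u)=\mathbb E_{\pi^u}r$. Then*
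$$\big|\nabla\sqrt{\bar r}\,(u)\big|^2\le\frac{\beta}{2\sigma^2}\operatorname{Ent}_{\pi^u}(r). \tag{A.1}$$
*If $r=H^2$ with $H$ bounded and Lipschitz, then*
$$\big|\nabla\sqrt{\bar r}\,(u)\big|^2\le\beta^2\,\mathbb E_{\pi^u}|\nabla H|^2. \tag{A.2}$$

*Proof.* Let $\nu=r\pi^u/\bar r(u)$. Differentiation under the integral gives
$$\nabla\bar r(u)=\sigma^{-2}\operatorname{Cov}_{\pi^u}(r(z),z)=\sigma^{-2}\bar r(u)\,\big(\mathbb E_\nu z-\mathbb E_{\pi^u}z\big).$$
By (F3),
$$|\mathbb E_\nu z-\mathbb E_{\pi^u}z|^2\le2\beta\sigma^2\,\mathrm{KL}(\nu\|\pi^u)=2\beta\sigma^2\operatorname{Ent}_{\pi^u}(r)/\bar r(u).$$
Since $|\nabla\sqrt{\bar r}|^2=|\nabla\bar r|^2/(4\bar r)$, this proves (A.1). The LSI for $\pi^u$ then gives (A.2). ∎

## Appendix B. The Log-Sobolev Inequality on a Window

*Proof of Theorem 3.3.* Let $\Pi$ be the law of $(x_j(\xi),\dots,x_k(\xi))$ under $\mu_{j,k}$. All expectations below are under $\Pi$.

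**Step (I): the backward chain.** Under $\Pi$, the last state has law $\pi_{j,k}$. In the restarted model, given $x_{i+1}$ and $y_{j:i}$, the state $x_i$ is independent of all later states and observations. Knowing $x_{i+1}$ is the same as knowing $x_i+\sigma V_i=f_i^{-1}(x_{i+1})$. Hence
$$\Pi(\mathrm dx_i\,|\,x_{i+1},\dots,x_k)=\pi_{j,i}^{u}(\mathrm dx_i),\qquad u=f_i^{-1}(x_{i+1}). \tag{B.1}$$

**Step (II): decomposition of the entropy.** By approximation, it suffices to consider a $C^1$ function $H$ that has bounded gradient and lies between two positive constants. Define
$$H_i(x_i,\dots,x_k)=\mathbb E[H^2\,|\,x_i,\dots,x_k]^{1/2},$$
so that $H_j=H$. Write $\nabla_i$ for the gradient in $x_i$, and put
$$e_i=(\mathbb E|\nabla_iH_i|^2)^{1/2},\qquad s_i=(\mathbb E|\nabla_iH|^2)^{1/2}.$$
The chain rule for entropy gives
$$\operatorname{Ent}_\Pi(H^2)=\sum_{i=j}^{k-1}\mathbb E\operatorname{Ent}_{\Pi(\mathrm dx_i|x_{i+1})}(H_i^2)+\operatorname{Ent}_{\pi_{j,k}}(H_k^2).$$
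The pointwise estimate in Step (III) shows inductively that each $\nabla_iH_i$ is bounded. By (B.1) and Assumptions 2 and 3,
$$\operatorname{Ent}_\Pi(H^2)\le2\max\{C,\beta\sigma^2\}\sum_{i=j}^ke_i^2. \tag{B.2}$$

**Step (III): propagation of gradients.** We have
$$H_{i+1}^2=\int H_i^2\,\pi^u_{j,i}(\mathrm dx_i),\qquad u=f_i^{-1}(x_{i+1}).$$
The variable $x_{i+1}$ enters both as an argument of $H_i$ and through $u$.

The conditional law of $(x_j,\dots,x_{i-1})$ given $(x_i,\dots,x_k)$ does not involve $x_{i+1}$. Therefore
$$\nabla_{i+1}H_i^2=2\,\mathbb E[H\nabla_{i+1}H\,|\,x_i,\dots,x_k].$$
We bound the first contribution by Cauchy–Schwarz. We bound the second by (A.2) and $\|Df_i^{-1}\|\le L$. This gives
$$|\nabla_{i+1}H_{i+1}|\le\mathbb E\big[|\nabla_{i+1}H|^2\,\big|\,x_{i+1},\dots,x_k\big]^{1/2}+L\beta\,\mathbb E\big[|\nabla_iH_i|^2\,\big|\,x_{i+1},\dots,x_k\big]^{1/2}.$$
Taking $L^2$ norms yields $e_{i+1}\le s_{i+1}+L\beta\,e_i$, with $e_j=s_j$. Thus $e_i\le\sum_{l\le i}(L\beta)^{i-l}s_l$, and Young's convolution inequality gives
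$$\sum_ie_i^2\le(n+1)^2(L\beta)^{2n}\sum_is_i^2 .$$
With (B.2), this shows that $\Pi$ satisfies an LSI with constant $\max\{C,\beta\sigma^2\}(n+1)^2(L\beta)^{2n}$.

**Step (IV): change of variables.** The law $\mu_{j,k}$ is the image of $\Pi$ under the map
$$\xi_0=x_j,\qquad \xi_{i-j+1}=\big(f_i^{-1}(x_{i+1})-x_i\big)/\sigma .$$
This map is $(1+(1+L)/\sigma)$-Lipschitz, and (F2) finishes the proof. ∎

## Appendix C. Forgetting

**Lemma C.1.** *Suppose $\pi$ satisfies $\mathrm{LSI}(C)$ and every $\pi^u$ satisfies $\mathrm{LSI}(\beta\sigma^2)$. Then, for every law $\nu$,*
$$\mathrm{KL}(\nu*\gamma_\sigma\|\pi*\gamma_\sigma)\le(1-1/T_*)\,\mathrm{KL}(\nu\|\pi).$$

*Proof.* Assume first that $r=\mathrm d\nu/\mathrm d\pi$ is bounded. Then $\bar r$ is the density of $\nu*\gamma_\sigma$ with respect to $\pi*\gamma_\sigma$. Let $D$ and $D'$ be the divergences before and after convolution. The chain rule gives
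$$D-D'=\int\operatorname{Ent}_{\pi^u}(r)\,(\pi*\gamma_\sigma)(\mathrm du).$$
By (F2), the law $\pi*\gamma_\sigma$ satisfies $\mathrm{LSI}(C+\sigma^2)$. Apply this to $\sqrt{\bar r}$ and use (A.1):
$$D'\le2(C+\sigma^2)\,\frac\beta{2\sigma^2}\,(D-D')=(T_*-1)(D-D').$$
Rearranging proves the claim for bounded $r$.

In general we may assume $D<\infty$. Replace $r$ by $\min\{r,N\}$, normalized, and let $N\to\infty$. The right side of the claim converges, and the left side is lower semicontinuous. ∎

*Proof of Theorem 3.4.* Let $q_{j,i}$ be the restarted prediction law, with $q_{j,j}=\gamma$. Adjoin the kernel $g_i$ to both $q_i$ and $q_{j,i}$. This does not change their divergence. Decomposing the divergence with respect to the observation, and dropping the nonnegative marginal term, gives
$$\mathbb E\big[\mathrm{KL}(\pi_i\|\pi_{j,i})\,\big|\,Y_{1:i-1}\big]\le\mathrm{KL}(q_i\|q_{j,i}). \tag{C.1}$$

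Put $D_i=\mathbb E[\mathbf 1_{\mathcal A_{j,i}}\mathrm{KL}(\pi_i\|\pi_{j,i})]$. The event $\mathcal A_{j,i}$ is determined by $Y_{1:i}$ and contains $\mathcal A_{j,i+1}$. The bijection $f_i$ preserves divergences. Hence (C.1) and Lemma C.1 give
$$D_{i+1}\le\mathbb E\big[\mathbf 1_{\mathcal A_{j,i}}\mathrm{KL}(\pi_i*\gamma_\sigma\|\pi_{j,i}*\gamma_\sigma)\big]\le e^{-1/T_*}D_i .$$

It remains to bound $D_j$. By (C.1) and the convexity of relative entropy,
$$D_j\le\mathbb E\,\mathrm{KL}(q_j\|\gamma)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_j|X_{j-1})\,\|\,\gamma\big).$$
Since $|\det Df_{j-1}|\ge L^{-d}$, the conditional differential entropy of $X_j$ is at least $\frac d2\log(2\pi e\sigma^2)-d\log L$. Therefore
$$D_j\le d\log(L/\sigma)+\tfrac12\mathbb E|X_j|^2\le2dB^2. \qquad ∎$$

## Appendix D. Langevin Monte Carlo and the Main Theorem

The Hessian of $J$ need not be bounded, so we use a localized discretization estimate.

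**Lemma D.1.** *Let $\Gamma\ge2$ be an integer. Let $\mu\propto e^{-J}$ be a law on a space of dimension at most $\Gamma$ that satisfies $\mathrm{LSI}(\Gamma)$. Suppose that*
$$|\nabla J(\xi)|\le\Gamma(1+|\xi|),\qquad|\nabla J(\xi)-\nabla J(\xi')|\le\Gamma(1+|\xi|)\,|\xi-\xi'|. \tag{D.1}$$
*Then Langevin Monte Carlo started from $\gamma$, with $h=\Gamma^{-21}$ and $K=\Gamma^{23}$, satisfies $\|\mathrm{Law}(\xi^K)-\mu\|_{\rm TV}\le c_0/\Gamma$.*

*Proof.* Let $\mathrm dZ_t=-\nabla J(Z_t)\,\mathrm dt+\sqrt2\,\mathrm d\mathsf W_t$ with $Z_0\sim\gamma$. Write $\nu_t$ for the law of $Z_t$, and put $T=Kh=\Gamma^2$. The LSI and (D.1) give
$$\mathrm{KL}(\gamma\|\mu)\le\tfrac\Gamma2\,\mathbb E_\gamma|\nabla J(\xi)-\xi|^2\lesssim\Gamma^4 .$$
By (F4) and Pinsker's inequality, $\|\nu_T-\mu\|_{\rm TV}\lesssim\Gamma^2e^{-\Gamma}\lesssim1/\Gamma$.

By (F3) and (F4), $W_1(\nu_t,\mu)\lesssim\Gamma^{5/2}$ for every $t\ge0$. Comparing time $t$ with time $0$ gives $\mathbb E|Z_t|\lesssim\Gamma^3$. The integral form of the equation then gives $\mathbb E\sup_{t\le T}|Z_t|\lesssim\Gamma^6$. Let $\theta$ be the first time at which $|Z_t|\ge R:=\Gamma^7$. Then $\mathbb P(\theta\le T)\lesssim1/\Gamma$.

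Write $t_-=h\lfloor t/h\rfloor$. Let $\widetilde Z$ equal $Z$ until time $\theta$, and let it follow the Euler drift $-\nabla J(\widetilde Z_{t_-})$ afterwards. Its drift differs from the Euler drift by a bounded adapted process. Girsanov's theorem therefore gives
$$\mathrm{KL}\big(\mathrm{Law}(\widetilde Z_T)\,\|\,\mathrm{Law}(\xi^K)\big)\le\frac14\,\mathbb E\int_0^{T\wedge\theta}|\nabla J(Z_t)-\nabla J(Z_{t_-})|^2\,\mathrm dt .$$
For $t<\theta$ we have $|Z_t-Z_{t_-}|\le h\Gamma(1+R)+\sqrt2\,|\mathsf W_t-\mathsf W_{t_-}|$. By (D.1), the divergence is at most an absolute constant times
$$T\,\Gamma^2R^2\,(h^2\Gamma^2R^2+\Gamma h)\lesssim\Gamma^{-2}.$$
Pinsker's inequality and the triangle inequality conclude the proof. ∎

*Proof of Theorem 3.5.* Fix an admissible window, and let $n=k-j\le w$.

**Step (I): regularity of $J$.** The definition of $x_i(\xi)$ gives
$$|x_{i+1}(0)|\le B+L|x_i(0)|,\qquad\|Dx_{i+1}\|\le L(\|Dx_i\|+\sigma),$$
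$$\operatorname{Lip}(Dx_{i+1})\le L\operatorname{Lip}(Dx_i)+B\big(\sup\|Dx_i\|+\sigma\big)^2.$$
Since $A\ge(n+1)BL^n$, induction yields
$$|x_i(0)|\le A,\qquad\|Dx_i\|\le A,\qquad\operatorname{Lip}(Dx_i)\le4A^3 .$$
Assumption 4 then gives $|\nabla\ell_i(x_i(\xi))|\le2BA(1+|\xi|)$. We have
$$\nabla J(\xi)=\xi+\sum_iDx_i(\xi)^\top\nabla\ell_i(x_i(\xi)),$$
so (D.1) holds with the constant $10A^5$.

**Step (II): sampling error.** The constant in Theorem 3.3 is at most $4B^7(w+1)^2(L\beta)^{2w}\le4A^7$. The dimension is at most $dA$. For large $c_1$, Lemma D.1 applies and $c_0/\Gamma\le\varepsilon/2$. Applying the map $x_k$ gives $\|\widehat\pi_k-\pi_{j,k}\|_{\rm TV}\le\varepsilon/2$.

**Step (III): truncation error.** If $k\ge w+2$, then $j=k-w\ge2$. Theorem 3.4, with the inequalities of Pinsker and Jensen, gives
$$\mathbb E\big[\mathbf 1_{\mathcal A_{j,k}}\|\pi_k-\pi_{j,k}\|_{\rm TV}\big]\le\big(dB^2e^{-w/T_*}\big)^{1/2}\le\varepsilon/2 .$$
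If $k\le w+1$ and $X_1\sim\gamma$, then $\pi_{j,k}=\pi_k$. Windows that are not admissible contribute at most $\delta_k$.

**Step (IV): cost.** A cycle uses at most $K(w+1)$ model evaluations and likelihood gradients, with $O(d^2)$ further operations for each. We have $T_*\le3B^4$ and
$$(L\beta)^w\le B^2\,(4dB^2/\varepsilon^2)^\kappa .$$
Hence $w$, $A$, $\Gamma$ and the total cost are all at most $(dB/\varepsilon)^{c(1+\kappa)}$. ∎

*Proof of Corollary 3.6.* By homogeneity, $\pi_{j,i}$ is the posterior at time $i-j+1$ for the record $y_{j:i}$. Every window is therefore admissible with $\beta=(1-\lambda\sigma^2)^{-1}$. Since $\lambda\sigma^2\le1/2$, we have $\beta\le2$ and $\log\beta\le2\lambda\sigma^2$. Substitute these bounds in (3.2). ∎

## Appendix E. Verification of the Examples

**Example 3.1.** By (F2), it suffices to treat one block. Assumption 4 and the bounds on the map are immediate. The second moments are bounded because $\psi(ax)-ax$ is bounded and $a<1$.

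Put $s=\sqrt{1-a^2}$ and $Pr(x)=\mathbb E\,r(ax+sZ)$ with $Z\sim\gamma$. If one posterior has density $r$ with respect to $\gamma$, the next has density
$$r'(x)\propto g(y|x)\,\frac{\mathrm d\psi_\#\gamma}{\mathrm d\gamma}(x)\,Pr(\psi^{-1}x).$$
The logarithms of the first two factors are bounded.

Suppose that, up to a constant, $\log r=\varphi+\chi$, where $\varphi$ is smooth and $b$-Lipschitz and $|\chi|\le M$. We have $\nabla\log Pr(x)=(a/s)\,\mathbb EZ'$, where $Z'$ has law proportional to $r(ax+sz)\gamma(\mathrm dz)$.

If $\chi=0$, synchronous coupling of the two Langevin diffusions gives a coupling with $|Z'-Z|\le sb$. To restore $\chi$, reweight this coupling by a density that is at most $e^{2M}$. By (F3), this moves the mean of $Z$ by at most $2\sqrt M$. Thus $\log Pr$ is $b'$-Lipschitz, where
$$b'=ab+2a\sqrt M/s.$$
Moreover, up to a constant, $\log r'-\log Pr$ is bounded by $M'=M_0+b'\sup_x|\psi^{-1}x-x|$, for a fixed $M_0$. Since $a<1$, this recursion for $(b,M)$ stays bounded.

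Mollification at a large fixed scale writes $\varphi$ as a bounded function plus a function whose Hessian has norm at most $1/2$. Then (F1) gives Assumptions 2 and 3 with constants independent of time and of the data.

**Example 3.2.** We show by induction that each restarted posterior $\pi$ satisfies
$$-\nabla^2\log\pi\succeq(2\tau^2)^{-1}I,\qquad \mathbb E_\pi|X|\le(R+1)\sqrt d .$$
Let $U=-\log(\pi*\gamma_\sigma)$. Then $0\preceq\nabla^2U\preceq\sigma^{-2}I$, and $\nabla U$ has mean zero under $\pi*\gamma_\sigma$. Hence
$$|\nabla U(u)|\le\sigma^{-2}\big(|u|+(R+1+\sigma)\sqrt d\big).$$
The next prediction law has potential $\widetilde U=U\circ f^{-1}-\log|\det Df^{-1}|$. The second and third derivatives of $f^{-1}$ are bounded by $L/\sqrt d$ and $L/d$, and they vanish for $|x|>L\sqrt d$. Differentiating the log-determinant produces traces, which cost one factor of $d$. So there is $M=M(L,R,\sigma)$ such that
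$$\|\nabla^2\widetilde U\|\le M,\qquad|\nabla\widetilde U(y)|\le M\sqrt d\quad\text{for }|y|\le R\sqrt d .$$
After enlarging $M$, these bounds also hold for the initial prior $\gamma$.

If $\tau^{-2}\ge2M$, the posterior potential is $(2\tau^2)^{-1}$-strongly convex. Its minimizer lies within $2\tau^2M\sqrt d$ of $y$, and the mean distance to the minimizer is at most $\tau\sqrt{2d}$. For small $\tau$ the induction closes, and (F1) gives the stated constants.

## Appendix F. Proofs of the Lower Bounds

Both families have the same form. Let $d=2m$, write $x=(u,v)\in\mathbb R^m\times\mathbb R^m$, and put $a=(1+\sigma^2)^{-1/2}$. For a diffeomorphism $\psi$, set
$$X_1\sim\gamma,\qquad f_1(x)=\psi(ax),\qquad f_i(x)=ax\quad(i\ge2).$$
Only the observation at one time $k=N+2$ depends on the state. We denote it by $Y$. With $\rho=a^N$,
$$X_k=\rho\,\psi(Z)+\sqrt{1-\rho^2}\,Z', \tag{F.1}$$
where $Z=(Z_u,Z_v)$ and $Z'$ are independent standard Gaussian vectors. Posteriors restarted at $j\ge2$ are Gaussian, so their regularity is immediate.

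Fix a smooth function $\zeta$ with values in $[0,1]$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. "With high probability" means with probability $1-o(1)$ as $m\to\infty$. We draw $\psi$ at random, and we stop a filter if it exceeds its budget of $n$ evaluations.

### F.1. Proof of Theorem 4.1

**Step (I): construction.** Take $\sigma=1$ and $N=w$, so that $\rho=2^{-w/2}$. Let $Y$ be the $u$-component of $X_k$ plus independent standard Gaussian noise. Set
$$p=\Big\lfloor\frac{\log_2m}{100w}\Big\rfloor,\qquad\alpha=m^{-1/10},\qquad\Phi(u)=(u/\sqrt m)^{\otimes p}.$$
For small $c$ we have $p\ge12$. Also $2^p\le m^{0.01}$ and $\rho^{p+1}\ge m^{-0.01}$.

Let $\Xi$ be an $m\times m^p$ matrix of independent standard Gaussian entries, and define
$$\psi(u,v)=\big(u,\ v+\alpha\,\zeta(|x|^2/m)\,\Xi\Phi(u)\big).$$
The map $\psi$ does not change $u$. Hence $Y\sim\mathcal N(0,2I_m)$ is independent of $\Xi$.

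**Step (II): regularity.** Regard $\Xi$ as a $(p+1)$-linear form. Its norm is at most twice its maximum over a product of $(2p+2)^{-1}$-nets of the unit sphere. This product has at most $(4p+5)^{m(p+1)}$ points. A union bound gives $\|\Xi\|\lesssim p\sqrt m$ with high probability. Our family consists of the matrices that satisfy this bound.

Write $\psi(x)=\sqrt m\,\Psi(x/\sqrt m)$. The map $\Psi-\mathrm{id}$ is supported in the ball of radius $2$. It is $O(\alpha p^42^p)=o(1)$ together with its first three derivatives. So $\Psi$ is a diffeomorphism, and $\Psi^{-1}-\mathrm{id}$ has the same properties.

At $z=x/\sqrt m$, the potential of $\psi_\#\gamma$ equals
$$\tfrac m2|\Psi^{-1}(z)|^2-\log\det D\Psi^{-1}(z).$$
Two derivatives in $x$ supply a factor $1/m$, while the traces from the determinant supply at most $2m$. The Hessian is therefore $I+o(1)$ uniformly. By (F5), the later prediction steps keep its spectrum in $[1/2,2]$, and the observation adds a matrix between $0$ and $I$. This proves (b). Part (a) follows from the bounds on $\Psi$ and from $\mathbb P(|Y|>d)\le e^{-d}$.

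**Step (III): a test that the true state passes.** Define
$$E_\Xi=\big\{(x,y):\ |v|\le2\sqrt m,\ \ \langle v,\Xi\Phi(y)\rangle\ge m^{3/4}\big\}.$$
With high probability $|Z|^2\le3m$. On this event, (F.1) shows that the $v$-component of $X_k$ is
$$v_k=\rho\alpha\,\Xi\Phi(Z_u)+G,\qquad G=\rho Z_v+\sqrt{1-\rho^2}\,Z'_v .$$
The vector $G\sim\gamma$ is independent of $(\Xi,Z_u,Y)$.

With high probability, $|\Phi(Z_u)|$ and $|\Phi(Y)|$ are at most $2^p$, and $\langle Z_u,Y\rangle/m\ge\rho/2$. Conditionally on $(Z_u,Y)$, Chebyshev's inequality then gives
$$\langle v_k,\Xi\Phi(Y)\rangle\ge\rho\alpha m(\rho/2)^p-O_{\mathbb P}(m^{0.52})\ge m^{0.88}-O_{\mathbb P}(m^{0.52}).$$
Also $|v_k|\le|G|+O_{\mathbb P}(m^{0.41})$. Thus $(X_k,Y)\in E_\Xi$ with high probability.

**Step (IV): the filter fails the test.** Suppose $n\le m^{p/3-2}$. A filter of lag $w$ makes its last evaluation of $f_1$ before it receives $Y$.

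Each evaluation is determined by the products of $\Xi$ with $m+1$ vectors, namely $\Phi$ and its first partial derivatives at the rescaled query point. Reveal these products to the filter. Let $P$ be the orthogonal projection onto the span of all these vectors.

Orthonormalize the vectors in the order in which they appear. The product of $\Xi$ with each new basis vector is a fresh standard Gaussian vector. Hence $\mathbb E\|\Xi P\|_{\rm HS}^2\le nm(m+1)$. Moreover, given the filter's randomness, the revealed products and $Y$, the matrix $\Xi(I-P)$ is distributed as $\Xi'(I-P)$ for an independent copy $\Xi'$.

Let $\Sigma=\mathbb E[\Phi(Y)\Phi(Y)^\top]$, and let $Y'$ be an independent copy of $Y$. Gaussian moment bounds give
$$\|\Sigma\|^2\le\|\Sigma\|_{\rm HS}^2=\mathbb E\big(\langle Y,Y'\rangle/m\big)^{2p}\le(16p/m)^p\le m^{-2p/3}.$$
Since $Y$ is independent of $\Xi P$, we obtain
$$\mathbb E|\Xi P\Phi(Y)|^2\le m^{-p/3}\,nm(m+1)\le2 .$$

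Let $\widehat v$ be the $v$-component of the output, and consider the event $|\widehat v|\le2\sqrt m$. On this event, $\langle\widehat v,\Xi P\Phi(Y)\rangle=O_{\mathbb P}(\sqrt m)$. The remaining term $\langle\widehat v,\Xi(I-P)\Phi(Y)\rangle$ is conditionally a centered Gaussian. Its standard deviation is at most $2\sqrt m\,|\Phi(Y)|=O_{\mathbb P}(m^{0.51})$. Thus $(\widehat X_k,Y)\notin E_\Xi$ with high probability.

For each fixed $\Xi$,
$$\varepsilon_k\ge\mathbb P\big((X_k,Y)\in E_\Xi\big)-\mathbb P\big((\widehat X_k,Y)\in E_\Xi\big).$$
The right side has mean $1-o(1)$ over $\Xi$, so $\varepsilon_k>1/2$ for some member of the family. Finally, $m^{p/3-2}\ge m^{p/6}\ge d^{c(\log d)/w}$ for small $c$. ∎

### F.2. Proof of Theorem 4.2

**Step (I): construction.** For $s\in\{\pm1\}^m$, draw independent vectors $\omega(s)\sim\mathcal N(0,m^4I_m)$. With high probability $\max_s|\omega(s)|\le m^3$. Our family consists of the tables $\omega$ that satisfy this bound.

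Fix a smooth function $\eta_0$ with values in $[0,1]$ that vanishes near $0$ and equals $1$ outside $[-1,1]$. Define
$$\psi(u,v)=\Big(u,\ v+\zeta(|x|^2/m^8)\prod_{i=1}^m\eta_0(m^2u_i)\ \omega(\operatorname{sgn}u)\Big).$$
This map is smooth, and the derivative of its second component in $v$ is $I+O(1/m)$. So $\psi$ is a diffeomorphism that equals the identity outside the ball of radius $2m^4$. The first three derivatives of $\psi$ and $\psi^{-1}$ are bounded by a power of $m$.

Consequently $\varphi=\log(\mathrm d\psi_\#\gamma/\mathrm d\gamma)$ satisfies
$$\sup|\nabla\varphi|^2+\sup\|\nabla^2\varphi\|\le\lambda$$
for some $\lambda\ge2$ that is a fixed power of $m$. Take $\sigma^2=1/(2\lambda)$, and choose $N$ so that $\rho\in[1/(2m),1/m]$. Then $N$ is polynomially bounded. Let $Y=X_k+\sigma W$ with $W\sim\gamma$.

**Step (II): regularity.** From time $2$ until the observation, the state has density $\mathbb E\,e^{\varphi(tx+\sqrt{1-t^2}Z)}$ with respect to $\gamma$, for some $t\in(0,1]$. The Hessian of its logarithm is
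$$t^2\big(\widetilde{\mathbb E}\,\nabla^2\varphi+\widetilde{\operatorname{Cov}}\,\nabla\varphi\big),$$
where the tilde denotes the tilted Gaussian law. Its norm is at most $\lambda$, which gives (3.1). By (F.1) and (F2), these laws satisfy an LSI with a polynomial constant.

The observation makes the potential $(2\sigma^2)^{-1}$-strongly convex. By (F5), it remains $1$-strongly convex afterwards. This proves (b). Part (a) holds when $B$ is a sufficiently large power of $d$.

**Step (III): an accurate filter yields a decoder.** Put
$$S=\operatorname{sgn}Z_u,\qquad b(s)=\rho\,\omega(s),\qquad Q=\rho\,\psi(Z)_v,\qquad\varsigma^2=1-\rho^2+\sigma^2 .$$
Then $Y=\rho\psi(Z)+\varsigma G$, where $G\sim\gamma$ is independent of $(Z,\omega)$. Gaussian conditioning gives
$$\mathbb E[(X_k)_v\,|\,Y,\omega]=Y_v-\frac{\sigma^2}{\varsigma^2}\big(Y_v-\mathbb E[Q\,|\,Y,\omega]\big). \tag{F.2}$$

With high probability all cutoffs equal one at $Z$. Then $Q=b(S)+\rho Z_v$, and with high probability $|Y_v-b(S)|\le2\sqrt m$. The other vectors $b(s)$ are independent of $Y$ given $S$, and have variance at least $m^2/4$ per coordinate. The probability that one of them lies within $2\sqrt m$ of $Y_v$ is at most $2^m\,O(1/m)^m=o(1)$.

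Estimate $Q$ by a vector $b(s)$ within $2\sqrt m$ of $Y_v$, or by $Y_v$ if there is none. The error is always at most $2\sqrt m+\varsigma|G|$, and with high probability it is $o(1)$. The conditional mean has no larger mean square error, so
$$\mathbb E\,\big|\mathbb E[Q\,|\,Y,\omega]-Q\big|^2=o(m). \tag{F.3}$$

Let $r=\lceil m/\sigma^2\rceil$. Suppose that a filter with $n$ evaluations achieves $\varepsilon_k\le1/(mr)$ on the family. Run it $r$ times independently on the same data. With high probability, the outputs can be coupled to equal $r$ independent draws from $\pi_k$.

The covariance of $\pi_k$ is at most $2\sigma^2I$. Hence the average of the $v$-components of these draws has mean square error at most $2\sigma^4$. By (F.2), we obtain $\mathbb E[Q\,|\,Y,\omega]$ up to an error $O_{\mathbb P}(1)$. By (F.3), we have found $b(S)$ to within $o(\sqrt m)$, with high probability, using $rn$ evaluations.

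**Step (IV): decoding requires exponentially many evaluations.** We have $\rho\,\mathbb E|Z|=o(1)$. Therefore the law of $(S,\omega,Y)$ is within $o(1)$ in total variation of the law under which
$$Y=(0,b(S))+\varsigma G,$$
with $S$ uniform and $S,\omega,G$ independent. We work under this law.

Answer the evaluations using a table in which $\omega(S)$ is replaced by an independent copy. The new table, the index $S$ and the pair $(b(S),Y)$ are mutually independent. Each evaluation involves at most one entry of the table. So the entry $S$ is touched with probability at most $rn2^{-m}$, and otherwise the original and modified runs agree.

In the modified run, $b(S)$ is conditionally Gaussian given everything that the decoder sees, with covariance at least $I/2$. With high probability, the decoder's error is then at least $\sqrt m/2$.

This contradicts Step (III) unless $rn\ge2^{m-1}$. Since $r$ is polynomial in $d$, we conclude that $n\ge2^{d/3}$ for large $d$. ∎
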